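\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{Vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A Short Proof of Asymptotic Normality for Generalized Principal Component Analysis in the Matrix Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Generalized Principal Component Analysis (GPCA) estimates a matrix factor model by whitening the observations and taking one projection step. \citet{HHLW} state a central limit theorem for the resulting loadings. We give a short, self-contained proof, in which one elementary inequality for multilinear maps replaces the usual term-by-term analysis. The proof uses neither mixing nor eighth moments, and it removes one of the two restrictions on the dimensions. The printed hypotheses need two corrections, both concerning absolute summability, and we show by counterexample that the theorem is false without either one. The same argument gives expansions for the factors and common components, and it allows estimated covariance matrices under an explicit rate condition.

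\vspace{0.5em}
\noindent\textbf{Keywords:} Asymptotic normality; Matrix factor model; Projected estimation.

\section{Introduction}

Principal components are the standard estimators in large factor models. Their consistency was studied by \citet{BN02} and \citet{SW}, and their limiting distributions by \citet{Bai}. Weighting by an inverse noise covariance improves efficiency; see \citet{Choi} for known weights and \citet{BL} for estimated ones.

For $p_1\times p_2$ observations, \citet{WLC} introduced the model
\begin{equation}\label{model}
X_t=RF_tC^\top+E_t,\qquad t=1,\ldots,T,
\end{equation}
with a $k_1\times k_2$ factor matrix $F_t$ and deterministic loadings $R$ and $C$. \citet{CF} estimate the loadings by $\alpha$-PCA. \citet{YHKZ} improve this estimator by a projection step, which \citet{BHLT} extend to tensors. \citet{HHLW}, hereafter HHLW, take $E_t$ centered with $\Cov(\vect E_t)=V\otimes U$. Their GPCA applies the projection step to $U^{-1/2}X_tV^{-1/2}$. Its basic result, Theorem 2.1 of HHLW, gives the limiting distribution of each row of the estimated loadings. That theorem is our subject.

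The difficulty is that one eigenvector problem is nested in another, and both involve the same noise. The established approach, from \citet{Bai} to \citet{YHKZ}, expands the eigenvector equation, splits each estimate into truth and error, and bounds the resulting terms separately. HHLW adopt the framework of \citet{YHKZ} and place their proofs in a supplement, which we have not consulted. For vector data, \citet{BN20} shorten the approach by using matrix norms and convenient rotations. For matrix data, however, bounding the effect of the initial estimator by a product of norms requires $p_2=o(Tp_1)$, whereas the theorem allows $p_2=o(Tp_1^2)$.

Our proof rests on one rule. Suppose a random multilinear map is bounded in mean square at deterministic arguments. Then inserting an estimate with $d$ coordinates and error $\delta$ costs a factor $1+\sqrt d\,\delta$, however the estimate depends on the map. This is the familiar Cauchy--Schwarz step of \citet{Bai}, performed once for all arguments, and it bounds the entire quadratic noise term in one line. In the spirit of \citet{BN20}, we absorb into the rotation every term that begins with the loading matrix. We also use the classical fact that a multiple of the identity does not move eigenvectors. Only one term then needs a calculation of its own, the one singled out in the sufficient condition of \citet{YHKZ}.

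The contributions are as follows. Firstly, we prove every conclusion of Theorem 2.1 of HHLW, over its whole range of dimensions, and remove its restriction $Tp_2=o(p_1^2p_2^2)$. The proof includes the analysis of the initial estimator and quotes no result on factor models. Secondly, we show that the theorem is false exactly as printed. We make two summability corrections to the hypotheses and prove that neither can be dropped. Thirdly, we derive expansions for the factors, the common components and the data-driven estimators. This last extension covers only part of Theorem 3.2 of HHLW, as explained in Section~\ref{sec:data}.

Section~\ref{sec:method} presents the estimator and the results, Section~\ref{sec:data} treats estimated covariances, and Section~\ref{sec:disc} concludes. Appendix~\ref{app:main} contains the whole proof of the main theorem. The remaining proofs are in Appendix~\ref{app:rest}.

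We close with notation. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, $\|\cdot\|_1$ for the largest absolute column sum, and $\|Z\|_{L^2}=(\E\|Z\|_F^2)^{1/2}$. The $i$th row and $j$th column of $A$, both as column vectors, are $A_{i\cdot}$ and $A_{\cdot j}$. The $i$th coordinate vector is $\iota_i$. The relation $x\lesssim y$ means $x=O_p(y)$, and $c$ is a constant that may vary. Throughout, $n=Tp_1p_2$, the numbers $k_1,k_2$ are fixed and known, and $\min\{T,p_1,p_2\}\to\infty$.

\section{Methodology}\label{sec:method}
\subsection{Oracle Generalized Principal Component Analysis}

Put $P=U^{-1/2}R/\sqrt{p_1}$, $Q=V^{-1/2}C/\sqrt{p_2}$ and $E_t^*=(e^*_{t,ij})=U^{-1/2}E_tV^{-1/2}$. Then \eqref{model} becomes
\begin{equation}\label{white}
Y_t:=\frac{U^{-1/2}X_tV^{-1/2}}{\sqrt{p_1p_2}}=PF_tQ^\top+\frac{E_t^*}{\sqrt{p_1p_2}},\qquad \E E_t^*=0,\quad \Cov(\vect E_t^*)=I.
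\end{equation}
With $U$ and $V$ known, the one-step estimator is computed as follows.
\begin{enumerate}
\item Let $\wh Q_0$ hold the $k_2$ leading unit eigenvectors of $T^{-1}\sum_tY_t^\top Y_t$.
\item Let $\wh P$ hold the $k_1$ leading unit eigenvectors of $T^{-1}\sum_tY_t\wh Q_0\wh Q_0^\top Y_t^\top$.
\item Set $\wh R=\sqrt{p_1}\,U^{1/2}\wh P$.
\end{enumerate}
The transposed data give $\wh Q$ and $\wh C=\sqrt{p_2}\,V^{1/2}\wh Q$. The factor and the common component $S_t=RF_tC^\top$ are estimated by $\wh F_t=\wh P^\top Y_t\wh Q$ and $\wh S_t=\wh R\wh F_t\wh C^\top$. Step 1 is $\alpha$-PCA with $\alpha=0$; Remark~\ref{rem:start} treats other initial estimators.

\subsection{Theoretical Results}

In the assumptions below, sums run over full index ranges and bounds are uniform in the remaining indices. Each condition is also imposed with rows and columns exchanged.

\begin{asmp}[Factor Matrix]\label{aF}
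$\E\|F_t\|^4\le c$, $T^{-1}\sum_tF_tF_t^\top\pto\Sigma_1$ and $T^{-1}\sum_tF_t^\top F_t\pto\Sigma_2$. In the spectral decompositions $\Sigma_m=\Gamma_m\Lambda_m\Gamma_m^\top$, the eigenvalues are positive and strictly decreasing.
\end{asmp}

\begin{asmp}[Loading and Covariance Matrices]\label{aL}
$P^\top P\to I$, $\|P\|_{\max}\le c/\sqrt{p_1}$, and the eigenvalues of $U$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.
\end{asmp}

\begin{asmp}[Weak Correlation of the Noise]\label{aE}
\[
\sum_{s,l,h_2}\big|\Cov(e^*_{t,ij}e^*_{t,ih_1},\,e^*_{s,lj}e^*_{s,lh_2})\big|\le c,\qquad
\sum_{s,l_2,h_2}\big|\Cov(e^*_{t,ij}e^*_{t,l_1h_1},\,e^*_{s,ij}e^*_{s,l_2h_2})\big|\le c.
\]
\end{asmp}

\begin{asmp}[Weak Dependence between Factors and Noise]\label{aFE}\leavevmode

(1) $\E\|T^{-1/2}\sum_tF_t\,(x^\top E_t^*y)\|^2\le c$ for all deterministic unit vectors $x,y$.

(2) With $\zeta_{ij}=\vect(T^{-1/2}\sum_tF_te^*_{t,ij})$,
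\[
\sum_l\|\E(\zeta_{ij}\otimes\zeta_{lj})\|_{\max}\le c,\qquad
\sum_{l_2,h}\|\Cov(\zeta_{ij}\otimes\zeta_{l_1j},\,\zeta_{ih}\otimes\zeta_{l_2h})\|_{\max}\le c.
\]
\end{asmp}

\begin{asmp}[Scores]\label{aCLT}
With $e_{t,i\cdot}$ and $e_{t,\cdot j}$ the $i$th row and $j$th column of $E_t$,
\[
\xi_i:=\frac1{\sqrt{Tp_2}}\sum_tF_tC^\top V^{-1}e_{t,i\cdot}\dto\mathcal N(0,A_{1i}),\qquad
\eta_j:=\frac1{\sqrt{Tp_1}}\sum_tF_t^\top R^\top U^{-1}e_{t,\cdot j}\dto\mathcal N(0,A_{2j}).
\]
\end{asmp}

These conditions are among Assumptions 2.1--2.7 of HHLW, except that the norms in Assumption~\ref{aFE}(2) are printed there outside the sums. Moving them inside is our first correction. The second concerns
\[
\kappa_{1i}=\|U^{1/2}\iota_i\|_1,\qquad \kappa_{2j}=\|V^{1/2}\iota_j\|_1,
\]
which HHLW leave unrestricted and which we keep explicit. As usual, the signs of the eigenvectors must be fixed. We take the diagonals of $\Gamma_1^\top P^\top\wh P$, $\Gamma_2^\top Q^\top\wh Q$ and $\Gamma_2^\top Q^\top\wh Q_0$ to be nonnegative.

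\begin{theorem}\label{main}
Under Assumptions \ref{aF}--\ref{aFE}, there is a matrix $H_R\pto\Gamma_1$ such that, for each $i$,
\begin{equation}\label{expand}
\sqrt{Tp_2}\,(\wh R_{i\cdot}-H_R^\top R_{i\cdot})=\Lambda_1^{-1}\Gamma_1^\top\xi_i+o_p(1)+O_p(\kappa_{1i}r),\qquad
r=\frac1{\sqrt{p_1}}+\frac1{\sqrt{Tp_2}}+\sqrt{\frac{p_2}{Tp_1^2}}.
\end{equation}
In particular, if Assumption \ref{aCLT} holds and $\kappa_{1i}=O(1)$, then
\[
\begin{cases}
\sqrt{Tp_2}\,(\wh R_{i\cdot}-H_R^\top R_{i\cdot})\dto\mathcal N(0,\Lambda_1^{-1}\Gamma_1^\top A_{1i}\Gamma_1\Lambda_1^{-1}),&\text{if } Tp_2=o(T^2p_1^2),\\[2pt]
\wh R_{i\cdot}-H_R^\top R_{i\cdot}=O_p\big((Tp_2)^{-1/2}+(Tp_1)^{-1}\big),&\text{in all cases}.
\end{cases}
\]
The same holds for $\wh C_{j\cdot}$ with a matrix $H_C\pto\Gamma_2$, after exchanging the subscripts $1$ and $2$ and replacing $\xi_i$ by $\eta_j$. Without Assumption \ref{aFE}(2), expansion \eqref{expand} holds with the additional remainder $O_p(\sqrt{p_2/(Tp_1)})$.
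\end{theorem}

Theorem 2.1 of HHLW asserts that $H_R^\top H_R\pto I$, that the normal limit holds if $Tp_2=o(\min\{T^2p_1^2,p_1^2p_2^2\})$, and that the error is $O_p((Tp_1)^{-1}+(p_1p_2)^{-1})$ if $Tp_2\gtrsim\min\{T^2p_1^2,p_1^2p_2^2\}$. All three assertions follow, since in the last case $(Tp_2)^{-1/2}\lesssim(Tp_1)^{-1}+(p_1p_2)^{-1}$.

The condition $\kappa_{1i}=O(1)$ holds, for example, whenever $U$ has bounded bandwidth. Indeed, a column of $(I-U/c_2)^m$ then has $O(m+1)$ nonzero entries and length at most $(1-c_1/c_2)^m$, so the binomial series for $U^{1/2}\iota_i$ is bounded in $\|\cdot\|_1$. The next result shows that both corrections are needed.

\begin{proposition}\label{counter}
In each of the following cases there is a model with $k_1=k_2=1$, $V=I$ and $Tp_2=o(\min\{T^2p_1^2,p_1^2p_2^2\})$ that satisfies Assumptions 2.1--2.7 of HHLW as printed, and in which $R_{1\cdot}=0$ but $\sqrt{Tp_2}\,|\wh R_{1\cdot}|\pto\infty$.
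\begin{enumerate}
\item[(a)] $U$ is any given sequence with eigenvalues in $[c_1,c_2]$, convergent diagonal entries and $\kappa_{11}\to\infty$. In this case the model also satisfies Assumption \ref{aFE}(2).
\item[(b)] $U=I$, so that $\kappa_{11}=1$.
\end{enumerate}
\end{proposition}

Since $R_{1\cdot}=0$, no choice of rotation restores the normal limit. An instance of (a) is $U^{1/2}=I+(\iota_1w^\top+w\iota_1^\top)/2$ with $w=(0,1,\ldots,1)^\top/\sqrt{p_1-1}$.

For the factors, neither correction is required. Define
\[
\Xi_t=P^\top E_t^*Q,\qquad
\tau=\sqrt{\frac{p_1}{Tp_2}}+\sqrt{\frac{p_2}{Tp_1}},\qquad
\varepsilon=\frac1{\sqrt{Tp_1}}+\frac1{\sqrt{Tp_2}}+\frac1{\sqrt{p_1p_2}}.
\]

\begin{theorem}\label{factor}
Under Assumptions \ref{aF}--\ref{aE} and \ref{aFE}(1), for each $t$,
\begin{equation}\label{Fexp}
\sqrt{p_1p_2}\,(\wh F_t-H_R^{-1}F_tH_C^{-\top})=\Gamma_1^\top\Xi_t\Gamma_2+o_p(1)+O_p(\tau).
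\end{equation}
If also $\kappa_{1i}+\kappa_{2j}=O(1)$, then
\begin{equation}\label{Sexp}
\wh S_{t,ij}-S_{t,ij}=\frac{\xi_i^\top\Sigma_1^{-1}F_tC_{j\cdot}}{\sqrt{Tp_2}}
+\frac{R_{i\cdot}^\top F_t\Sigma_2^{-1}\eta_j}{\sqrt{Tp_1}}
+\frac{R_{i\cdot}^\top\Xi_tC_{j\cdot}}{\sqrt{p_1p_2}}+o_p(\varepsilon).
\end{equation}
\end{theorem}

The condition $\tau\to0$ is the condition $p_1p_2=o(\min\{Tp_1^2,Tp_2^2\})$ of Theorem 2.2 of HHLW. Their normal limit therefore follows from \eqref{Fexp} and a normal limit for $\Xi_t$. In their other regime, \eqref{Fexp} gives the rate $\{(Tp_1^2)^{-1}+(Tp_2^2)^{-1}\}^{1/2}$. They print this rate without the square root, which we take to be a misprint. Expansion \eqref{Sexp} gives a studentized limit of the kind in their Theorem 2.3, provided $(\xi_i,\eta_j,\Xi_t)$ has a Gaussian limit independent of $F_t$ and the resulting variance is of exact order $\varepsilon^2$.

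\section{Data-driven Generalized Principal Component Analysis}\label{sec:data}

Let $\wh U$ and $\wh V$ be any positive definite estimators, possibly computed from the same data. A tilde marks the output of the algorithm when they replace $U$ and $V$.

\begin{theorem}\label{data}
Suppose that Assumptions \ref{aF}--\ref{aE} and \ref{aFE}(1) hold, and that
\begin{equation}\label{rate}
\|\wh U-U\|=o_p(p_1^{-1/2}),\qquad \|\wh V-V\|=o_p(p_2^{-1/2}),\qquad \tau\to0.
\end{equation}
Then there are $\wt H_R\pto\Gamma_1$ and $\wt H_C\pto\Gamma_2$ such that
\[
\sqrt{Tp_2}\,(\wt R_{i\cdot}-\wt H_R^\top R_{i\cdot})=\Lambda_1^{-1}\Gamma_1^\top\xi_i
+O_p\Big(\frac{\kappa_{1i}}{\sqrt{p_1}}\Big)+o_p\Big(1+\frac{\sqrt{Tp_2}}{p_1p_2}\Big),
\]
and symmetrically for $\wt C_{j\cdot}$. Theorem \ref{factor} holds for $\wt F_t$ and $\wt S_t$ with these rotations.
\end{theorem}

Thus, for bounded $\kappa_{1i}$ and $\kappa_{2j}$, estimating the weights preserves the limits in the regimes considered by HHLW, as long as \eqref{rate} holds. Only $V\otimes U$ is identified, so \eqref{rate} presupposes a choice of scale. Up to that scale, the rates HHLW state for their thresholding estimators imply \eqref{rate} when, for example, the rows of $U$ and $V$ have boundedly many nonzero entries, $p_1\log p_1=o(Tp_2)$ and $p_2\log p_2=o(Tp_1)$. We do not reprove those rates, and we do not prove their Theorem 3.2 outside \eqref{rate}.

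\section{Discussion}\label{sec:disc}

The limit theory of Oracle GPCA follows from one eigenvector identity, used twice, and mean-square bounds at deterministic vectors. Whitening eliminates the bias of order $(p_1p_2)^{-1}$. The term of order $(Tp_1)^{-1}$ comes from using the same noise in both steps, and it is this term that Proposition~\ref{counter} amplifies. It remains to determine how far \eqref{rate} can be relaxed for thresholding estimators. The weighted convergence arguments of \citet{BL} are a natural starting point.

\appendix
\section{Proof of Theorem \ref{main}}\label{app:main}
\subsection{Three Lemmas}

Say that a random vector or matrix has \emph{cost} $\rho$ if it equals $\Phi z$, where $\Phi$ is deterministic, $\|\Phi\|_F=O(\rho)$ and $\|z\|=O_p(1)$. Its columns then have cost $\rho$ as well. If $\Delta$ has $d$ rows and $\|\Delta\|\lesssim\delta$, then $\Delta$ has cost $\sqrt d\,\delta$: take $\Phi=\delta I_d$. If also $A$ is deterministic, $\|A\|_F=O(1)$ and $\|K\|\lesssim1$, then $AK+\Delta$ has cost $1+\sqrt d\,\delta$: take $\Phi=(A,\ \delta I_d)$.

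\begin{lemma}[Substitution]\label{sub}
Let $\mathcal L$ be a random multilinear map between Euclidean spaces, with $\|\mathcal L(x_1,\ldots,x_m)\|_{L^2}\le\sigma\prod_l\|x_l\|$ for all deterministic $x_l$. If the vectors $\wh x_l$ have costs $\rho_l$, then $\|\mathcal L(\wh x_1,\ldots,\wh x_m)\|\lesssim\sigma\prod_l\rho_l$.
\end{lemma}

\begin{proof}
Write $\wh x_l=\Phi_lz_l$. By Cauchy--Schwarz,
\[
\|\mathcal L(\wh x_1,\ldots,\wh x_m)\|^2\le\prod_l\|z_l\|^2\sum_{\phi_1,\ldots,\phi_m}\|\mathcal L(\phi_1,\ldots,\phi_m)\|^2,
\]
where $\phi_l$ runs over the columns of $\Phi_l$. The sum has expectation at most $\sigma^2\prod_l\|\Phi_l\|_F^2$.
\end{proof}

\begin{lemma}[Eigenvectors]\label{eig}
Let $\Sigma=\Gamma\Lambda\Gamma^\top$ be $k\times k$ with positive, strictly decreasing eigenvalues. Consider
\[
M=A\wh\Sigma A^\top+JA^\top+AJ^\top+W+\mu I,
\]
where all terms may be random, $\wh\Sigma$ and $W$ are symmetric, $A^\top A\pto I_k$, $\wh\Sigma\pto\Sigma$ and $\|J\|+\|W\|\pto0$. Let $\wh A$ hold the $k$ leading unit eigenvectors of $M$, signed so that $\Gamma^\top A^\top\wh A$ has nonnegative diagonal. Then, with probability tending to one,
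\[
\wh A=AH+(JA^\top\wh A+W\wh A)D^{-1},\qquad\text{where } D\pto\Lambda,\quad H\pto\Gamma,\quad A^\top\wh A\pto\Gamma.
\]
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix of the $k$ leading eigenvalues of $M-\mu I$. Weyl's inequality gives $D\pto\Lambda$. The equation $\wh AD=(M-\mu I)\wh A$ is the claimed identity, with $H=(\wh\Sigma A^\top+J^\top)\wh AD^{-1}$. Hence $\wh A=AH+o_p(1)$, so $H^\top H\pto I$, $A^\top\wh A=H+o_p(1)$ and $H\Lambda=\Sigma H+o_p(1)$. The eigenvalues being distinct, the off-diagonal entries of $\Gamma^\top H$ tend to $0$. The diagonal entries then tend to $1$ by the choice of signs.
\end{proof}

The noise enters through three objects. With $f_{t,\alpha\beta}$ the entries of $F_t$, define
\begin{gather*}
G_{\alpha\beta}=\frac1{\sqrt T}\sum_tf_{t,\alpha\beta}E_t^*,\qquad
N=\frac1{\sqrt n}\sum_t(E_t^{*\top}E_t^*-p_1I),\\
L(v,x,y)=\frac1{\sqrt n}\sum_t\big\{(x^\top E_t^*y)\,E_t^{*\top}v-(v^\top x)\,y\big\}\in\mathbb R^{p_2}.
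\end{gather*}
By \eqref{white}, $N$ and $L$ have mean zero. We write $G$ and $G'$ for any of the $k_1k_2$ matrices $G_{\alpha\beta}$.

\begin{lemma}[Moments]\label{mom}
For deterministic $v$ and deterministic unit vectors $x,y$:
\begin{enumerate}
\item[(a)] $\|x^\top Gy\|_{L^2}\le c$, $\ \|Gy\|_{L^2}\le c\sqrt{p_1}$ and $\|G^\top x\|_{L^2}\le c\sqrt{p_2}$;
\item[(b)] $\|Ny\|_{L^2}\le c$;
\item[(c)] $\|L(v,x,y)\|_{L^2}\le c\|v\|_1/\sqrt{p_1}$;
\item[(d)] $\|v^\top GG'^\top P\|_{L^2}\le c\|v\|_1(p_2/\sqrt{p_1}+\sqrt{p_2})$.
\end{enumerate}
Only (d) uses Assumption \ref{aFE}(2).
\end{lemma}

\begin{proof}
Part (a) is Assumption~\ref{aFE}(1), summed over coordinates for the last two bounds. In (c) and (d), the triangle inequality lets us take $v=\iota_i$.

The spectral norm of a covariance matrix is at most its largest absolute row sum. By the first bound in Assumption~\ref{aE}, the covariance matrix of $N_{j\cdot}$ therefore has norm at most $cTp_1/n=c/p_2$. By the second, that of the array $(n^{-1/2}\sum_te^*_{t,ij}e^*_{t,lh})_{l,h}$ has norm at most $cT/n=c/(p_1p_2)$. These numbers bound the variances of the $j$th coordinates of $Ny$ and $L(\iota_i,x,y)$. Summing over $j$ proves (b) and (c).

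An entry of $\iota_i^\top GG'^\top P$ is $\sum_{j,l}(G)_{ij}(G')_{lj}P_{l\alpha}$, and $|P_{l\alpha}|\le c/\sqrt{p_1}$. By Assumption~\ref{aFE}(2), its mean is $O(p_2/\sqrt{p_1})$ and its variance is $O(p_1^{-1}\cdot p_1p_2)$. This proves (d).
\end{proof}

\subsection{Proof of the Theorem}

By symmetry it suffices to treat $\wh R$. Put $a=U^{1/2}\iota_i$ and $\kappa=\kappa_{1i}=\|a\|_1$, so that $\|a\|\le\sqrt{c_2}$ and $\kappa\ge\sqrt{c_1}$. Let
\[
\rho=1+\sqrt{\frac{p_2}{Tp_1}},\qquad
\delta=\frac{\rho}{\sqrt{Tp_2}}=\frac1{\sqrt{Tp_2}}+\frac1{T\sqrt{p_1}}\to0.
\]
Then $r=\rho/\sqrt{p_1}+(Tp_2)^{-1/2}$ and $\rho\delta=(Tp_2)^{-1/2}+(1+\rho)/(T\sqrt{p_1})\le2r$.

\medskip\noindent\emph{Step 1: the initial estimator.}
The matrix $T^{-1}\sum_tY_t^\top Y_t$ has the form in Lemma~\ref{eig}, with $A=Q$, $\wh\Sigma=T^{-1}\sum_tF_t^\top P^\top PF_t\pto\Sigma_2$, $\mu=1/p_2$ and perturbations
\[
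(J_0)_{\cdot\beta}=n^{-1/2}\sum_\alpha G_{\alpha\beta}^\top P_{\cdot\alpha},\qquad W_0=n^{-1/2}N.
\]
By Lemma~\ref{mom}(a,b), both have Frobenius norm $O_p(\sqrt{p_2/n})$. Therefore
\begin{equation}\label{start}
\wh Q_0=QK+\Delta_0,\qquad KK^\top\pto I,\qquad \|\Delta_0\|\lesssim(Tp_1)^{-1/2},
\end{equation}
where $\Delta_0=(J_0Q^\top\wh Q_0+W_0\wh Q_0)D_0^{-1}$ and $D_0\pto\Lambda_2$. Thus $\wh Q_0$ has cost $\rho$, and Lemma~\ref{sub} gives $\|N\wh Q_0\|\lesssim\rho$. By Lemma~\ref{mom}(d,a),
\begin{equation}\label{feedback}
\|a^\top G\Delta_0\|\lesssim\|a^\top GJ_0\|+\|G^\top a\|\,\|W_0\wh Q_0\|
\lesssim\frac{\kappa}{\sqrt n}\Big(\frac{p_2}{\sqrt{p_1}}+\sqrt{p_2}\Big)+\frac{\rho}{\sqrt{Tp_1}}\lesssim\kappa r.
\end{equation}
Without Assumption~\ref{aFE}(2), use instead $\|a^\top G\Delta_0\|\le\|G^\top a\|\,\|\Delta_0\|\lesssim\sqrt{p_2/(Tp_1)}$.

\medskip\noindent\emph{Step 2: the projection step.}
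The matrix $T^{-1}\sum_tY_t\wh Q_0\wh Q_0^\top Y_t^\top$ also has the form in Lemma~\ref{eig}. Now $A=P$, $\wh\Sigma=T^{-1}\sum_tF_tQ^\top\wh Q_0\wh Q_0^\top QF_t^\top\pto\Sigma_1$, $\mu=\|\wh Q_0\|_F^2/(p_1p_2)$ and
\begin{equation}\label{JW}
J_{\cdot\alpha}=n^{-1/2}\sum_\beta G_{\alpha\beta}\wh Q_0\wh Q_0^\top Q_{\cdot\beta},\qquad
v^\top Wx=n^{-1/2}\sum_yy^\top L(v,x,y),
\end{equation}
where $y$ runs over the $k_2$ columns of $\wh Q_0$. By Lemma~\ref{mom}(a,c), the maps $y\mapsto Gy$ and $y\mapsto(L(\iota_l,\iota_m,y))_{l,m\le p_1}$ satisfy Lemma~\ref{sub} with $\sigma=c\sqrt{p_1}$. Hence $\|J\|_F+\|W\|_F\lesssim\rho\sqrt{p_1/n}=\delta$, and Lemma~\ref{eig} yields
\begin{equation}\label{second}
\wh P=PH_R+\Delta,\qquad \Delta=(JP^\top\wh P+W\wh P)D^{-1},\qquad \|\Delta\|\lesssim\delta.
\end{equation}
Here $H_R\pto\Gamma_1$, $P^\top\wh P\pto\Gamma_1$ and $D\pto\Lambda_1$. In particular, $\wh P$ has cost $1+\sqrt{p_1}\,\delta$.

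\medskip\noindent\emph{Step 3: a single row.}
Since $\wh R-RH_R=\sqrt{p_1}\,U^{1/2}\Delta$,
\begin{equation}\label{row}
\sqrt{Tp_2}\,(\wh R_{i\cdot}-H_R^\top R_{i\cdot})^\top=\big(\sqrt n\,a^\top J\,P^\top\wh P+\sqrt n\,a^\top W\wh P\big)D^{-1}.
\end{equation}
Apply Lemma~\ref{sub} to $L(a,\cdot,\cdot)$ at the columns of $\wh P$ and $\wh Q_0$. This gives
\begin{equation}\label{quad}
\sqrt n\,\|a^\top W\wh P\|\lesssim\frac{\kappa}{\sqrt{p_1}}\,(1+\sqrt{p_1}\,\delta)\,\rho\le3\kappa r.
\end{equation}
Next, \eqref{start} gives $\wh Q_0\wh Q_0^\top Q=Q\{I+o_p(1)\}+\Delta_0\wh Q_0^\top Q$. The $\alpha$th entry of $\xi_i$ is $\sum_\beta a^\top G_{\alpha\beta}Q_{\cdot\beta}$, and $a^\top GQ=O_p(1)$. Hence \eqref{JW} and \eqref{feedback} give
\[
\sqrt n\,a^\top J=\xi_i^\top+o_p(1)+O_p(\kappa r),\qquad \xi_i=O_p(1).
\]
Inserting both estimates in \eqref{row} proves \eqref{expand}. If $Tp_2=o(T^2p_1^2)$, then $r\to0$, and Slutsky's theorem gives the normal limit. In all cases $(1+r)/\sqrt{Tp_2}\lesssim(Tp_2)^{-1/2}+(Tp_1)^{-1}$, which gives the rate. \qed

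\begin{remark}[Other initial estimators]\label{rem:start}
Steps 2 and 3 use the initial estimator only through \eqref{start} and \eqref{feedback}. They are unchanged if $p_2^{-1}$ is added to the first bound and $p_2^{-1/2}$ to the second. This is a row-wise form of the sufficient condition of \citet{YHKZ}, which HHLW invoke. Its average over rows would not suffice. Take one Rademacher factor, independent standard Gaussian noise, $U=I$, $V=I$ and $p_2/(Tp_1)\to\infty$. The choice $\Delta_0=n^{-1/2}G^\top\iota_i$ satisfies \eqref{start} and $p_1^{-1}\|G\Delta_0\|^2\lesssim p_2/(Tp_1^2)$, yet $\iota_i^\top G\Delta_0$ is of exact order $\sqrt{p_2/(Tp_1)}$.
\end{remark}

\section{Proofs of the Other Results}\label{app:rest}

\subsection{Proof of Proposition \ref{counter}}

\emph{Construction.} Let $a=U^{1/2}\iota_1$. We first choose a unit vector $P$ with $\|P\|_{\max}=O(p_1^{-1/2})$ and a symmetric matrix $\Pi$ such that
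\[
a^\top P=P^\top\Pi P=0,\quad \|\Pi\|\le\tfrac12,\quad
\|\Pi\|_{\max}\|\Pi\|_1+\|\Pi\mathbf 1\|_{\max}=O(1),\quad b:=\sqrt{p_1}\,a^\top\Pi P\to\infty,
\]
where $\mathbf 1$ is the vector of ones.

In case (a), averaging over signs gives $\sigma\in\{\pm1\}^{p_1}$ with $|a^\top\sigma|\le\|a\|$. Its projection $u$ onto $a^\perp$ satisfies $\|u-\sigma\|\le1$. Take $P=u/\|u\|$ and $\Pi=\{\Upsilon-(P^\top\Upsilon P)I\}/4$, where $\Upsilon=\mathrm{diag}(\mathrm{sgn}(a_lu_l))$. Then $4b\ge\sum_l|a_lu_l|\ge\kappa_{11}-\|a\|$. In case (b), take $p_1$ odd, $P=(0,1,-1,\ldots,1,-1)^\top/\sqrt{p_1-1}$ and $\Pi=(\iota_1P^\top+P\iota_1^\top)/2$. Then $b=\sqrt{p_1}/2$.

Let $T=p_1$, and let $p_2$ be even and of exact order $p_1^3/b$. Since $b=O(\sqrt{p_1})$, the dimension condition holds, and $r\to0$. Let the first $p_2/2$ entries of $Q$ be $\sqrt{2/p_2}$ and the others zero. Let $Z_t$ be a stationary Gaussian matrix process whose columns are independent processes with marginal law $\mathcal N(0,I)$. The last $p_2/2$ columns have autocovariance $\Pi$ at lags $\pm1$, and all other autocovariances at nonzero lags vanish. Such a process exists because $I+2\Pi\cos\theta$ is positive semidefinite. Finally, let the $F_t$ be independent Rademacher variables, independent of $(Z_t)$, and set $E_t^*=F_tZ_t$. Then $R_{1\cdot}=\sqrt{p_1}\,a^\top P=0$. The matrix $G=T^{-1/2}\sum_tZ_t$ has independent Gaussian columns, with covariance $I$ in the first half and $\Omega=I+2(1-1/T)\Pi$ in the second.

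\emph{The assumptions, numbered as in HHLW.} The process is stationary and $1$-dependent with entries bounded in every $L^q$, so their Assumptions 2.1--2.3, 2.4(1) and 2.6 hold. Distinct variables $e^*_{t,ij}$ are uncorrelated, which gives 2.4(2). Also $\|\Omega\|\le2$, which gives 2.5(1).

For the fourth-order sums we use the identity, valid for centered jointly Gaussian variables,
\[
\Cov(x_1x_2,y_1y_2)=\E(x_1y_1)\,\E(x_2y_2)+\E(x_1y_2)\,\E(x_2y_1).
\]
In each sum of 2.4(3) the signs $F_t$ cancel, and the summation is over one time, one row and one column index. At most three times and two columns contribute. The sum over the row index is at most $2\|M\|_{\max}\|M\|_1$ with $M\in\{I,\Pi\}$, so it is bounded. Likewise, each signed sum in 2.5(2) reduces to boundedly many terms of the forms $M_{ii}$, $(M\mathbf 1)_i$, $M_{il}(M\mathbf 1)_m$ and $(MM')_{ii}$, with $M,M'\in\{I,\Omega\}$. All are bounded. In case (a) the entries of $G$ are independent, so the absolute sums are bounded too. Lastly, $\xi_i=\iota_i^\top U^{1/2}GQ\sim\mathcal N(0,U_{ii})$ and $\eta_j=P^\top G\iota_j\sim\mathcal N(0,1)$. These are the variances prescribed in 2.7.

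\emph{Divergence.} Each $E_t^*$ is standard Gaussian and the sequence is $1$-dependent. Hence each coordinate of $L(v,x,y)$ has variance $O(T/n)$ for all unit $v,x,y$. So Lemma~\ref{mom}(c) holds with $\|v\|$ in place of $\|v\|_1$, and the left side of \eqref{quad} is $o_p(1)$. As in \eqref{feedback}, $a^\top GW_0\wh Q_0=O_p(r)$. Keeping the term $a^\top GJ_0$ in Step 3, we obtain
\[
\sqrt{Tp_2}\,\wh R_{1\cdot}=\{1+o_p(1)\}\,n^{-1/2}a^\top GG^\top P+O_p(1).
\]
The variable $n^{-1/2}a^\top GG^\top P$ is a sum over independent columns and has variance $O(p_2/n)\to0$. Its mean is $(1-1/T)\,b\sqrt{p_2/(Tp_1^2)}$, which is of exact order $\sqrt b\to\infty$. \qed

\subsection{Proof of Theorem \ref{factor}}

We have $\wh F_t=(\wh P^\top P)F_t(Q^\top\wh Q)+\wh P^\top E_t^*\wh Q/\sqrt{p_1p_2}$. Let $\tau_1,\tau_2$ be the two summands of $\tau$, so that $\tau_1\tau_2=1/T$ and $\tau\ge2/\sqrt T$. By \eqref{second} and symmetry, $\wh P-PH_R$ and $\wh Q-QH_C$ have costs $\tau_1+1/T$ and $\tau_2+1/T$. These costs and their product are $O(\tau)$. Since $\|x^\top E_t^*y\|_{L^2}=\|x\|\|y\|$, Lemma~\ref{sub} gives
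\[
\wh P^\top E_t^*\wh Q=H_R^\top\Xi_tH_C+O_p(\tau).
\]
The same lemma gives $\sqrt n\,\|P^\top J\|\lesssim\rho$. As $\|P\|_1=O(\sqrt{p_1})$, it also gives $\sqrt n\,\|P^\top W\wh P\|\lesssim\rho(1+\sqrt{p_1}\,\delta)\lesssim1+\tau$. Therefore
\[
\|I-\wh P^\top PH_R\|=\|\wh P^\top\Delta\|\lesssim\|P^\top\Delta\|+\|\Delta\|^2\lesssim\frac{1+\tau}{\sqrt n}+\delta^2\lesssim\frac{\tau}{\sqrt{p_1p_2}}.
\]
The same bound holds for $\wh Q$, and \eqref{Fexp} follows.

If $\kappa_{1i}+\kappa_{2j}=O(1)$, then $R_{i\cdot}$ and $C_{j\cdot}$ are bounded by Assumption~\ref{aL}. By \eqref{Fexp} and the last sentence of Theorem~\ref{main}, the errors in $\wh R_{i\cdot}$, $\wh F_t$ and $\wh C_{j\cdot}$ are $O_p(\varepsilon)$ and equal their leading terms up to $o_p(\varepsilon)$. Multiplying out $\wh R_{i\cdot}^\top\wh F_t\wh C_{j\cdot}$ gives \eqref{Sexp}. \qed

\subsection{Proof of Theorem \ref{data}}

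Let $\Theta_1=\wh U^{-1/2}U^{1/2}$ and $\Theta_2=\wh V^{-1/2}V^{1/2}$, so that $\wt Y_t=\Theta_1Y_t\Theta_2^\top$. With $\Psi=\wh U^{1/2}-U^{1/2}$ we have $\wh U-U=\wh U^{1/2}\Psi+\Psi U^{1/2}$. Evaluating this quadratic form at an extreme eigenvector of $\Psi$ gives $\sqrt{c_1}\|\Psi\|\le\|\wh U-U\|$. Hence $\|\Theta_m-I\|=o_p(p_m^{-1/2})$ for $m=1,2$.

For the initial estimator, apply Lemma~\ref{eig} with $A=\Theta_2Q$ and $\mu=0$. The columns of the cross term are sums of vectors $n^{-1/2}\Theta_2G^\top\Theta_1^\top\Theta_1P_{\cdot\alpha}$. Since $\Theta_1^\top\Theta_1P$ has cost $1$, they are $O_p((Tp_1)^{-1/2})$. The noise term has norm at most $\|\Theta_1\|^2\|\Theta_2\|^2\|W_0+p_2^{-1}I\|$. Both are $o_p(p_2^{-1/2})$, because $\tau\to0$. Thus
\[
B:=\Theta_2^\top\wt Q_0=QK+\Delta_0,\qquad K\pto\Gamma_2,\qquad \|\Delta_0\|=o_p(p_2^{-1/2}).
\]
In particular, $B$ has cost $1$ and $a^\top G\Delta_0=o_p(1)$.

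The second matrix is $\Theta_1(T^{-1}\sum_tY_tBB^\top Y_t^\top)\Theta_1^\top$. Define $J$, $W$ and $\mu$ as in Step 2 with $B$ in place of $\wh Q_0$, so that $\|J\|+\|W\|\lesssim(Tp_2)^{-1/2}$. Apply Lemma~\ref{eig} with $A=\Theta_1P$ and perturbations $\Theta_1J$ and $\Theta_1W\Theta_1^\top+\mu(\Theta_1\Theta_1^\top-I)$. Writing $\check P=\Theta_1^\top\wt P$, we get
\[
\wt\Delta:=\Theta_1^{-1}\wt P-P\wt H_R=(JP^\top\check P+W\check P)D^{-1}+o_p(p_1^{-3/2}p_2^{-1}).
\]
Hence $\check P=P\wt H_R+o_p(p_1^{-1/2})$ has cost $1$. Since $\wt R-R\wt H_R=\sqrt{p_1}\,U^{1/2}\wt\Delta$, Step 3 with both costs equal to $1$ gives the expansion of the loadings.

With $\check Q=\Theta_2^\top\wt Q$, we have $\wt F_t=\check P^\top Y_t\check Q$. The errors in $\check P$ and $\check Q$ have cost $o(1)$, so $\check P^\top E_t^*\check Q=\Gamma_1^\top\Xi_t\Gamma_2+o_p(1)$. Moreover $\check P^\top\Theta_1^{-1}\wt P=I$, so, as in the preceding proof,
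\[
\|I-\check P^\top P\wt H_R\|=\|\check P^\top\wt\Delta\|\lesssim\|P^\top\wt\Delta\|+p_1^{-1/2}\|\wt\Delta\|\lesssim n^{-1/2}+p_1^{-3/2}p_2^{-1}=o\big((p_1p_2)^{-1/2}\big).
\]
The same holds for $\check Q$. This proves \eqref{Fexp} for $\wt F_t$, and \eqref{Sexp} follows by the same multiplication as before. \qed

\begin{thebibliography}{99}
\bibitem[Bai(2003)]{Bai} Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem[Bai and Liao(2013)]{BL} Bai, J. and Liao, Y. (2013). Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

\bibitem[Bai and Ng(2002)]{BN02} Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.

\bibitem[Bai and Ng(2020)]{BN20} Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

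\bibitem[Barigozzi et al.(2022)]{BHLT} Barigozzi, M., He, Y., Li, L. and Trapani, L. (2022). Statistical inference for large-dimensional tensor factor model by iterative projections. arXiv:2206.09800.

\bibitem[Chen and Fan(2023)]{CF} Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{Journal of the American Statistical Association} 118, 1038--1055.

\bibitem[Choi(2012)]{Choi} Choi, I. (2012). Efficient estimation of factor models. \emph{Econometric Theory} 28, 274--308.

\bibitem[He et al.(2024)]{HHLW} He, Y., Hou, Y., Liu, H. and Wang, Y. (2024). Generalized principal component analysis for large-dimensional matrix factor model. arXiv:2411.06423.

\bibitem[Stock and Watson(2002)]{SW} Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97, 1167--1179.

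\bibitem[Wang et al.(2019)]{WLC} Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{Journal of Econometrics} 208, 231--248.

\bibitem[Yu et al.(2022)]{YHKZ} Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{Journal of Econometrics} 229, 201--217.
\end{thebibliography}
\end{document}
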